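# The Price of Changing One Group per Query in Additive Bayesian Optimisation and Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Many methods for high dimensional Bayesian Optimisation (BO) form each query by altering a few coordinates of an earlier one. For a sum of $M$ low dimensional Gaussian processes, Kandasamy, Schneider and Póczos (2015) considered changing one group of coordinates per query, and argued that this multiplies their regret bound by $M$. We determine the true cost. If at most $s$ groups change per query, the components have unit variance and the noise has standard deviation $\eta\ge1$, then the optimal Bayesian regret is, up to constant factors,

$$M\min\Big\{T,\;M+\eta\sqrt T+\frac{\eta M}{\sqrt s}\Big\}.$$

Changing one group per query therefore inflates the optimal regret by $\Theta(M^{1/3})$ in the worst case. At a constant signal to noise ratio it raises the number of queries needed for optimisation from $\Theta(M)$ to $\Theta(M^{3/2})$. The lower bound comes from an inequality, with a sharp constant, between the information gain and the length of a spanning tree of the queries. It also applies to non-additive kernels.

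## 1 Introduction

When an expensive function has many inputs, it is common to vary only a few of them at a time. In a physical experiment, resetting a factor takes effort. In BO, searching over a few coordinates keeps the acquisition step tractable.

Kandasamy et al. (2015) model the objective as a sum of $M$ Gaussian processes (GPs) on disjoint groups of coordinates. Their Add-GP-UCB algorithm updates every group at every query. In their Appendix A.2.2 they describe a variant which updates one group per query in cyclic order. They state a regret bound for it which is $M$ times larger, since a full update now takes $M$ steps. We ask how far this factor can be reduced by any algorithm.

There are two obstacles. **The first is to bound what nearby queries can reveal.** The usual maximum information gain ignores how the queries are linked, and counting changes shows only that about $M$ queries are needed. **The second is to measure many components with few changes.** Orthogonal designs average noise efficiently, but they change a constant fraction of the groups between runs.

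**Our contributions** are the following.

1. We bound the information gain of any set of queries by the length of a spanning tree of that set. The leading constant is optimal.
2. We deduce a regret lower bound for every algorithm that alters, on average, at most $s$ groups of *any* earlier query.
3. We give an anytime algorithm which alters at most $s$ groups of the *previous* query and matches the lower bound in $M$, $T$, $s$ and $\eta$, with no logarithmic loss. The factor $M$ becomes $\Theta(M^{1/3})$, even if the cyclic order is imposed.

## 2 Related Work

Srinivas et al. (2010) bound the regret in GP bandits through the maximum information gain, and Kandasamy et al. (2015) show that this quantity is linear in the dimension for additive kernels. Their paper records an error in the subsequent regret analysis, which Rolland et al. (2018) also discuss. We do not use that analysis. Cai & Pu (2022) obtain minimax rates for additive Hölder classes with unrestricted queries.

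For a single smooth GP, Scarlett (2018) proves an $\Omega(\sqrt T)$ lower bound in one dimension by translating the sample path. Zheng (2026) gives bounds within a factor $\log\log T$ of each other for the squared exponential kernel in any fixed dimension, using the expected number of near-optimal grid cells. We borrow both the translation argument and this first moment count.

Sparse changes are used in dropout BO (Li et al., 2017), coordinate line search (Kirschner et al., 2019) and the candidate generation of TuRBO (Eriksson et al., 2019). Ramesh et al. (2022) and Folch et al. (2022) penalise movement between queries. In experimental design, Daniel (1973) studies one-at-a-time plans, and Cheng et al. (1998) minimise level changes among factorial designs. We know of no earlier result that determines the regret or query complexity as a function of the number of groups changed. Our algorithm is built from weighing designs (Hotelling, 1944), grid elimination and local quadratic fits (Box & Wilson, 1951).

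| Queries allowed | Optimal regret, divided by $\sqrt M$ | Queries to reach a fixed fraction of the maximum |
|---|---|---|
| Unrestricted | $\min\{\sqrt M\,T,\ M\sqrt T\}$ | $M$ |
| $s$ groups per query | $\min\{\sqrt M\,T,\ M\sqrt T+M^2/\sqrt s\}$ | $M^{3/2}/\sqrt s$ |
| One group, cyclic order | as for $s=1$, up to logarithms in the last term | $M^{3/2}$ |
| Each group finished before the next | $\Omega(\sqrt M\min\{T,M^2\})$ | $\Omega(M^2)$ |

*Table 1. Orders of growth when the function and the noise have equal variance, $\eta^2=M$.*

Section 3 gives the model, and Section 4 the algorithm and theorems. The proofs are in Appendix B.

## 3 Problem Statement & Set up

An algorithm picks $x_1,x_2,\dots\in[0,1]^D$ adaptively, possibly at random, and observes $f(x_t)$ plus independent $\mathcal N(0,\eta^2)$ noise. With $x_*$ a maximiser of $f$, the cumulative and simple regrets are
$$R_T=\sum_{t\le T}\big(f(x_*)-f(x_t)\big),\qquad S_T=f(x_*)-\max_{t\le T}f(x_t).$$
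Expectations include the randomness of $f$.

**Key structural assumption:** We have $D=dM$ and
$$f(x)=f^{(1)}(x^{(1)})+\dots+f^{(M)}(x^{(M)}),$$
for known disjoint groups $x^{(j)}\in[0,1]^d$. The $f^{(j)}$ are independent draws from $\mathcal{GP}(0,\kappa_0)$, where $\kappa_0$ is a squared exponential (SE) kernel or a Matérn kernel with $\nu>2$, and $\kappa_0(z,z)=1$. We assume $\eta\ge1$. Kandasamy et al. normalise $f$ to have variance one. Unit noise on their scale is $\eta^2=M$ on ours.

Constants $c,C>0$, and those hidden in $\asymp$ and $\Theta$, depend only on $d$ and $\kappa_0$ unless we say otherwise.

Let $\mathrm{ham}(x,x')$ be the number of groups in which $x$ and $x'$ differ. Let $\mathrm{tree}(x_{1:t})$ be the least total $\mathrm{ham}$-length of a spanning tree on the first $t$ queries. For an integer $1\le s\le M$ put
$$T_0=\frac{\eta M}{\sqrt s},\qquad \Psi_s(T)=M\min\{T,\ M+\eta\sqrt T+T_0\}.$$

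**Definition 1.** An algorithm is

- *cyclic* if $x_t$ can differ from $x_{t-1}$ only in the group $j\equiv t\pmod M$;
- *$s$-local* if $\mathrm{ham}(x_t,x_{t-1})\le s$ for all $t\ge2$;
- *$s$-sparse* if $\mathbb E\,\mathrm{tree}(x_{1:t})\le s(t+T_0)$ for all $t$.

Cyclic algorithms are $1$-local, $s$-local algorithms are $s$-sparse, and every algorithm is $M$-local. An algorithm is also $s$-sparse if it starts with up to $\eta\sqrt s$ arbitrary points and then alters, on average, at most $s$ groups of some earlier query, such as the best so far.

Two obvious strategies fall short when $s=1$ and $\eta^2=M$. Walking between the queries of an unrestricted algorithm turns $M$ queries into as many as $M^2$. Optimising the groups one after another also needs order $M^2$ queries (Appendix A.2). The optimal strategy lies between these and works on $\sqrt M$ groups at a time.

## 4 Algorithm

The algorithm has two layers. The lower layer gives every group one noisy comparison while making few changes per query. The upper layer uses these comparisons to optimise each component separately.

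### 4.1 Inference with Few Changes per Query

Each group $j$ has a *resting point* $z_j^0$ and submits a pair $z_j^+,z_j^-$. A *round at accuracy $\epsilon$* is a fixed schedule of queries that starts and ends at the resting points, and in which group $j$ takes only these three values. For every $j$ it returns
$$\delta_j=f^{(j)}(z_j^+)-f^{(j)}(z_j^-)$$
plus an error. The error is a fixed linear function of that round's noise and has variance at most $\epsilon^2$. A group with nothing to ask stays at rest. A *sweep* is a run of $M$ queries, in the $j$th of which only group $j$ may change.

**Lemma 2.** Let $\epsilon\le1$ and $n=\eta^2/\epsilon^2$.

1. There is an $s$-local round of length between $n$ and $C(M+M\sqrt{n/s}+n)$, in which each group is away from rest for at most $Cn$ queries.
2. There is a round made of whole sweeps, of length between $n+M\sqrt n$ and $C(n+M\sqrt n)$.

The idea is that a Hadamard design on $k$ groups needs about $n$ queries to average the noise and $k^2/s$ queries to move between its rows. Hence $\sqrt{sn}$ groups can share the same $O(n)$ queries.

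### 4.2 The Block-Compare Algorithm

To handle maxima on the boundary, we parametrise each group by
$$\chi(\theta)=\big(\sin^2(\pi\theta_i/2)\big)_{i\le d}.$$
This maps $\mathbb R^d$ onto $[0,1]^d$ and is a bijection on $[0,1]^d$. Submitting $\theta$ means submitting $\chi(\theta)$. We write $|\cdot|$ for the sup norm.

Fix $\alpha\in(0,1)$, with $\alpha<\nu-2$ in the Matérn case. Set
$$\epsilon_\ell=4^{-\ell},\quad G_\ell=2^{-\ell}\mathbb Z^d\cap[0,1]^d,\quad b=4^{1-1/(8d)},\quad K_m=\lceil5^db^m\rceil,$$
$$w_L=\max\big\{1,\ \min\{\epsilon_L^{-\alpha/4},\ \sqrt{\epsilon_LT_0}/\eta\}\big\}.$$

**Algorithm 1 (Block-Compare).** Start from arbitrary resting points. In epoch $L=1,2,\dots$ all groups do the following in parallel.

1. *Search.* Let $A_1=G_1$. For $\ell=1,\dots,L$, write $m=L-\ell+1$ and run $K_m$ rounds at accuracy $\epsilon_\ell$.
   - If $|A_\ell|>K_m$, the group picks any $\hat\theta\in A_\ell$ and rests for the remainder of the search.
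   - Otherwise it compares each point of $A_\ell$ with one fixed member of $A_\ell$. It keeps the points whose result is within $3m\epsilon_\ell$ of the largest. Then $A_{\ell+1}$ consists of the points of $G_{\ell+1}$ within $2^{-\ell}$ of a kept point.
   - A group that completes level $L$ picks any $\hat\theta\in A_{L+1}$.
2. *Refine.* Let $h=\sqrt{w_L\epsilon_L}$. In $3^d$ rounds at accuracy $\epsilon_L$, compare each point of $\hat\theta+h\{-1,0,1\}^d$ with $\hat\theta$. Interpolate the results by a polynomial of degree at most two in each variable. Let $\tilde\theta$ maximise it over $(\hat\theta+[-h,h]^d)\cap[0,1]^d$.
3. *Move.* In one sweep, go to the new resting point $\tilde\theta$.

The $s$-local version uses the rounds of Lemma 2(1). The cyclic version uses those of Lemma 2(2) and sets $w_L=1$.

Step 2 removes a logarithm. Probing further from the maximiser locates it more accurately, an effect familiar from derivative-free optimisation (Shamir, 2013). We can afford this in early epochs because each group then rests for most of a round.

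### 4.3 Main Theoretical Results

**Definition 3 (Information Gain).** For queries $x_1,\dots,x_T$ with kernel matrix $\mathbf K$, let $\Gamma_T=\frac12\log\det(I+\eta^{-2}\mathbf K)$.

Our first theorem holds for any centred GP and any $\eta>0$.

**Theorem 4.** Suppose $\operatorname{Var}f(x)\le v$ and $\mathbb E(f(x)-f(x'))^2\le\rho(x,x')$ for a pseudometric $\rho$. If $x_1,\dots,x_T$ have a spanning tree of total $\rho$-length $Q$, then
$$\Gamma_T\le\frac{\sqrt{TQ}}{2\eta}+\frac12\log\Big(1+\frac{vT}{\eta^2}\Big).$$
The factor $1/2$ in the first term cannot be reduced, even for cyclic queries in the additive model.

Additivity lets us take $\rho=2\,\mathrm{ham}$. Changing $s$ groups per query then yields only $O(\sqrt s/\eta)$ nats per query, apart from the logarithmic term. This is the classical rate for tracking a random walk in white noise. Reaching a fixed fraction of the maximum takes order $M$ nats, which explains $T_0$.

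**Theorem 5.** Every $s$-sparse algorithm has $\mathbb ER_T\ge c\,\Psi_s(T)$ for all $T$.

**Theorem 6.** For all $T$, the $s$-local version of Algorithm 1 has $\mathbb ER_T\le C\,\Psi_s(T)$. The cyclic version has
$$\mathbb ER_T\le CM\min\Big\{T,\ \eta\sqrt T+\eta M\log^{d+3}\Big(2+\frac T{\eta M}\Big)\Big\}.$$

Define the *price* of a class of algorithms as the supremum over $T$ of its optimal expected regret divided by that of unrestricted algorithms.

**Corollary 7.**

1. The price of $s$-local, or of $s$-sparse, algorithms is of order
$$1+\min\Big\{\frac\eta{\sqrt s},\ \Big(\frac M{\eta\sqrt s}\Big)^{1/2}\Big\}.$$
Its maximum over $\eta\ge1$ is $\Theta((M/s)^{1/3})$. At $\eta^2=M$ it is $\Theta((M/s)^{1/4})$.
2. For cyclic algorithms these two values are $\Theta(M^{1/3})$ and $\Theta(M^{1/4})$.
3. Let $\eta^2=M$ and fix $\epsilon\in(0,1)$. For large $M$, the number of queries that $s$-local or $s$-sparse algorithms need for $\mathbb ES_T\le\epsilon\,\mathbb Ef(x_*)$ is $\Theta(M^{3/2}/\sqrt s)$. For cyclic algorithms it is $\Theta(M^{3/2})$. Here the constants also depend on $\epsilon$.

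### 4.4 Practical Considerations

**Non-additive functions:** Take the full SE kernel $\exp(-\|x-x'\|_2^2/2D)$ with unit noise. Its bandwidth scales as recommended by Hvarfner et al. (2024). Treat each coordinate as a group, so that Theorem 4 applies with $v=1$ and $\rho=\mathrm{ham}/D$. If $\mathbb E\,\mathrm{tree}(x_{1:T})\le sT$, Lemma 8 below gives
$$\mathbb E\max_{t\le T}f(x_t)\le\big(T\sqrt{s/D}+\log(1+T)\big)^{1/2}+\sqrt{2\log T}.$$
The cube has $e^{cD}$ vertices at mutual Hamming distance at least $D/4$, so $\mathbb Ef(x_*)\ge c\sqrt D$ by Sudakov's inequality. Reaching a fixed fraction of this value again takes $\Omega(D^{3/2}/\sqrt s)$ queries.

**Inputs and constants:** Algorithm 1 uses the decomposition, $\eta$ and $\alpha$, but not the bandwidth. Its constants were chosen for the proof, and we report no experiments.

## 5 Conclusion

**Recommendations:** If changes are limited, a design should vary about $\min\{M,n,\sqrt{sn}\}$ groups together, where $n$ is the number of repetitions a single comparison would need.

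**Summary:** Limiting changes to $s$ groups per query adds a start-up period of order $\eta M/\sqrt s$. It has no other effect on the order of the optimal regret.

**Future Work:** We have not determined the logarithmic factor for the cyclic order, nor treated $\nu\le2$ or $\eta<1$. Our upper bounds concern Algorithm 1, and we do not know whether a UCB rule attains them.

## A Some Auxiliary Material

### A.1 Properties of the Prior

Let $F\sim\mathcal{GP}(0,\kappa_0)$ on $\mathbb R^d$. We use three standard facts on the cube $[-1,2]^d$.

- **(F1)** The paths of $F$ are $C^{2,\alpha}$, and their $C^{2,\alpha}$ norm has a Gaussian tail. This follows from the theorems of Kolmogorov and Fernique, as the spectral density has a finite moment of order above $4+2\alpha$.
- **(F2)** The kernel is positive and $C^4$, and $1-\kappa_0(z,z')\ge c|z-z'|^2$. The variables $F(z),\partial_1F(z),\dots,\partial_dF(z)$ are independent, with positive variances that do not depend on $z$.
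- **(F3)** Every $C^2$ neighbourhood of $\kappa_0(\cdot,z)$ has positive probability. Indeed, the support of a centred Gaussian measure on a separable Banach space is the closure of its reproducing kernel Hilbert space (RKHS) (van der Vaart & van Zanten, 2008).

### A.2 Optimising One Group After Another

This subsection uses Theorem 4 and Lemma 8. Suppose the queries form $M$ consecutive stretches, with only group $j$ varying in stretch $j$. Suppose also that the first queries of successive stretches differ in at most two groups.

Let $\bar x_t$ be the first query of the stretch containing $t$. Then $\mathbf K\preceq2\mathbf K_1+2\mathbf K_2$, where $\mathbf K_1$ and $\mathbf K_2$ are the prior covariance matrices of $f(\bar x_t)$ and $f(x_t)-f(\bar x_t)$. We have $\operatorname{tr}\mathbf K_2\le2T$, and Theorem 4 applies to $\mathbf K_1$ with $Q\le4M$. Therefore
$$2\Gamma_T\le\sqrt{8TM}/\eta+\log(1+2MT/\eta^2)+4T/\eta^2.$$
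For $T\le\beta\eta^2M$ and $\beta\le1$, this is at most $9\sqrt\beta M$. By Lemma 8 the regret is linear until $T\asymp\eta^2M$, and the last row of Table 1 follows.

## B Proofs of Results in Section 4

### B.1 Bounding the Information Gain

**Proof of Theorem 4.** By scaling, take $\eta=1$. By enlarging the edge lengths $q_e$ slightly and passing to the limit, assume they are positive. Let $\mathcal L$ be the Laplacian of the tree with edge weights $1/q_e$, and $\mathcal L^+$ its pseudoinverse. Let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp$. Since $\mathbf 1^\top\mathbf K\mathbf 1/T\le vT$, Fischer's inequality gives
$$\det(I+\mathbf K)\le(1+vT)\det(I+U^\top\mathbf KU).\tag{1}$$

*Comparison with Brownian motion on the tree.* Write $e_{ij}=e_i-e_j$. The effective resistance $e_{ij}^\top\mathcal L^+e_{ij}$ is the tree distance from $i$ to $j$. By the triangle inequality it is at least $\rho(x_i,x_j)\ge e_{ij}^\top\mathbf Ke_{ij}$.

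The matrix $I+\mathcal L$ is strictly diagonally dominant with nonpositive off-diagonal entries. So $J=(I+\mathcal L)^{-1}$ is entrywise nonnegative, and $J\mathbf 1=\mathbf 1$. Hence
$$P:=I-J=\sum_{i<j}J_{ij}\,e_{ij}e_{ij}^\top,\qquad\text{and so}\qquad\operatorname{tr}P(\mathbf K-\mathcal L^+)\le0.$$
Diagonalising $\mathcal L$ shows that $(I+U^\top\mathcal L^+U)^{-1}=U^\top PU$. By concavity of $\log\det$,
$$\log\det(I+U^\top\mathbf KU)\le\log\det(I+U^\top\mathcal L^+U)+\operatorname{tr}P(\mathbf K-\mathcal L^+)\le\log\det(I+U^\top\mathcal L^+U).\tag{2}$$

*The determinant on the tree.* By the matrix-tree theorem, the nonzero eigenvalues of $\mathcal L$ have product $T/\prod_eq_e$. Thus
$$\det(I+U^\top\mathcal L^+U)=T^{-1}\det(I+\mathcal L)\prod_eq_e.$$
Root the tree at a vertex $o$, and let $q_i$ be the length of the edge above $i\ne o$. Define, from the leaves upwards,
$$p_i=1+\sum_{j\text{ child of }i}\frac{p_j}{1+q_jp_j}.$$
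Gaussian elimination of $I+\mathcal L$ from the leaves has pivot $p_i+1/q_i$ at $i\ne o$, and $p_o$ at the root. Therefore
$$\det(I+U^\top\mathcal L^+U)=\frac{p_o}T\prod_{i\ne o}(1+q_ip_i).$$
Summing the recursion over all vertices gives
$$p_o+\sum_{i\ne o}\frac{q_ip_i^2}{1+q_ip_i}=T.$$
In particular $p_o\le T$. Using $\log(1+y)\le y/\sqrt{1+y}$ and Cauchy–Schwarz,
$$\log\det(I+U^\top\mathcal L^+U)\le\sum_{i\ne o}\sqrt{q_i}\,\Big(\frac{q_ip_i^2}{1+q_ip_i}\Big)^{1/2}\le\sqrt{QT}.$$
With (1) and (2), this proves the bound.

*Sharpness.* Let $q=\max_{z,z'\in[0,1]^d}2(1-\kappa_0(z,z'))$ be attained at $z^+,z^-$. Take $\rho=q\,\mathrm{ham}$ and $T=\eta^2=v=M$. Let $x_t$ have its first $t$ groups at $z^+$ and the rest at $z^-$.

Then $e_{ij}^\top\mathbf Ke_{ij}=q|i-j|$, so $U^\top\mathbf KU=U^\top\mathcal L^+U$ for the path with edge lengths $q$. Its nonzero Laplacian eigenvalues are $(4/q)\sin^2(\pi i/2T)\le\pi^2i^2/(qT^2)$. With $y=\sqrt{qM}/\pi$, eigenvalue interlacing gives
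$$e^{2\Gamma_T}\ge\prod_{i=1}^{T-1}\Big(1+\frac{y^2}{i^2}\Big)\ge e^{-y^2/(T-1)}\,\frac{\sinh\pi y}{\pi y}.$$
Both sides of the theorem are therefore $(1+o(1))\sqrt{qM}/2$. ∎

### B.2 Lower Bounds

The next lemma is a GP form of the principle that information limits selection bias (Russo & Zou, 2016).

**Lemma 8.** Let $f$ be a centred GP with variance at most $v$. For any algorithm, let $E_T=\min\{T,2\mathbb E\Gamma_T\}$. Then $\mathbb Ef(x_t)\le\sqrt{vE_T}$ for every $t\le T$, and
$$\mathbb E\max_{t\le T}f(x_t)\le\sqrt{vE_T}+\sqrt{2v\log T}.$$

*Proof.* Let $\mu_t,\kappa_t$ be the posterior mean and covariance, $y_t$ the observation, and $\sigma_t^2=\kappa_{t-1}(x_t,x_t)$. The update
$$\mu_t-\mu_{t-1}=\kappa_{t-1}(\cdot,x_t)\,\frac{y_t-\mu_{t-1}(x_t)}{\sigma_t^2+\eta^2}$$
makes $\mu_t$ a martingale in the RKHS $\mathcal H$ of the prior. The posterior covariance operator lies between $0$ and $I$, so $\|\kappa_{t-1}(\cdot,x_t)\|_{\mathcal H}^2\le\sigma_t^2$. Also $2\Gamma_T=\sum_t\log(1+\sigma_t^2/\eta^2)$. Hence
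$$\mathbb E\|\mu_T\|_{\mathcal H}^2\le\mathbb E\sum_{t\le T}\frac{\sigma_t^2}{\sigma_t^2+\eta^2}\le E_T.$$
The first claim follows from $\mathbb Ef(x_t)=\mathbb E\mu_T(x_t)$ and $\sup_x\mu_T(x)\le\sqrt v\,\|\mu_T\|_{\mathcal H}$. Given the data, the $T$ variables $f(x_t)-\mu_T(x_t)$ are centred Gaussians of variance at most $v$. This gives the second claim. ∎

**Proof of Theorem 5.** We prove two bounds.

*The terms $M$ and $T_0$.* We have $\mathbb Ef(x_*)=\mu_*M$, where $\mu_*=\mathbb E\max_{[0,1]^d}F>0$. Let $\beta\le1$ and $t\le\beta T_0$. Apply Theorem 4 with $v=M$ and $\rho=2\,\mathrm{ham}$, so that $\mathbb EQ\le4sT_0$. Jensen's inequality, $\log(1+y)\le\sqrt y$ and $\eta\ge1$ give
$$2\mathbb E\Gamma_t\le\frac{\sqrt{4stT_0}}\eta+\frac{\sqrt{Mt}}\eta\le3\sqrt\beta\,M.\tag{3}$$
Thus $E_t\le3\sqrt\beta M$ whenever $t\le\beta\max\{M,T_0\}$. For a small constant $\beta$, Lemma 8 shows that each such query has expected regret at least $\mu_*M/2$. The first query always has expected regret $\mu_*M$. So
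$$\mathbb ER_T\ge cM\min\{T,M+T_0\}.\tag{4}$$

*The term $\eta\sqrt T$.* This part follows Scarlett (2018) and holds for all algorithms. The regret is a sum over groups. Fix one group, call its component $F$, and regard the other components as internal randomness of the algorithm.

Apply (F3) at the centre of $[0,1]^d$, together with (F2). With probability at least $c$, the path $F$ has a maximiser $z_*$ within $1/4$ of the centre, and on $[-1,2]^d$
$$F(z_*)-F(z)\ge c|z-z_*|^2,\qquad|\nabla F(z)|\le C|z-z_*|.$$
Fix such a path. Let $F'(z)=F(z-\delta e_1)$ with $\delta^2=\min\{1,\eta/\sqrt T\}/16$. Write $\mathbb P,\mathbb P'$ for the laws of the history under $F,F'$, and $\mathcal R,\mathcal R'$ for the expected regrets of this group.

Since $(F-F')^2(z)\le C\delta^2(|z-z_*|^2+\delta^2)$, the chain rule gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P')\le C\delta^2(\mathcal R+T\delta^2)/\eta^2.$$
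So either $\mathcal R\ge T\delta^2$, or the divergence is at most $C$. In the second case, let $A$ be the event that at least half of the queries are within $\delta/2$ of $z_*$. Then $\mathcal R\ge cT\delta^2\mathbb P(A^c)$ and $\mathcal R'\ge cT\delta^2\mathbb P'(A)$. The Bretagnolle–Huber inequality states that $\mathbb P(A^c)+\mathbb P'(A)\ge\frac12e^{-\mathrm{KL}}$.

In both cases $\mathcal R+\mathcal R'\ge cT\delta^2$. By stationarity, $F$ and $F'$ have the same prior law. Integrating and summing over groups gives $\mathbb ER_T\ge cM\min\{T,\eta\sqrt T\}$. Averaging this with (4) completes the proof. ∎

### B.3 Rates on Block-Compare

**Proof of Lemma 2.** Let $k$ be a power of two, $H$ a $k\times k$ Hadamard matrix and $\lambda=\lceil2n/k\rceil$. Split the groups into blocks of $k$ consecutive groups, the last possibly shorter. Assign distinct columns of $H$ to the groups in each block.

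A block is *in pattern $\pm H_i$* if each of its groups $j$ is at $z_j^+$ or $z_j^-$ according to the sign of $\pm H_{ij}$. Suppose we take $\lambda$ observations in each of the two patterns, with all other groups unchanged. The difference of the averages is
$$Y_i=\sum_jH_{ij}\delta_j+\mathcal N(0,2\eta^2/\lambda).$$
If different rows use disjoint observations, then $k^{-1}\sum_iH_{ij}Y_i$ equals $\delta_j$ plus an error of variance $2\eta^2/(k\lambda)\le\epsilon^2$. It remains to schedule the observations.

(1) Let $k$ be the largest power of two not exceeding $\min\{M,n,\sqrt{sn}\}$. Treat one block at a time while the others rest. Each change of pattern, and the final return to rest, takes $\lceil k/s\rceil$ queries. A block therefore takes $(2k+1)\lceil k/s\rceil+2k\lambda$ queries, which is between $n$ and $Cn$. There are at most $2M/k$ blocks.

(2) Let $k$ be the largest power of two not exceeding $\min\{M,\sqrt n\}$. Colour the blocks by their index modulo $9$. If $\sqrt n\le M$, then $\lambda\le8k$, so blocks of the same colour are separated by at least $\lambda$ groups. Otherwise there are at most two blocks, and they have different colours.

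For each colour and each row $i$, do the following.

- Use one sweep to put all blocks of that colour in pattern $-H_i$.
- Wait for $\lceil\lambda/M\rceil$ sweeps.
- Use one sweep to switch them to pattern $H_i$.
- Wait for $\lceil\lambda/M\rceil$ sweeps.

The query is constant for the $\lambda$ steps before a block switches, and for the $\lambda$ steps after. These two queries differ only in that block, so they provide $Y_i$. One further sweep returns the colour to rest. The total length is at most $C(kM+k\lambda)\le C(M\sqrt n+n)$. Add idle sweeps if needed for the lower bound on the length. ∎

Errors in different rounds are independent of each other and of $f$. We never need independence between groups. From now on we fix one group, with component $F$.

Put $g=F\circ\chi$, let $\theta_*\in[0,1]^d$ maximise $g$, and call $\Delta(\theta)=g(\theta_*)-g(\theta)$ the *gap*. Let $B$ be a sufficiently large constant multiple of $1+\|F\|_{C^{2,\alpha}}$. It has a Gaussian tail. Taylor's theorem gives $\Delta(\theta')+\Delta(2\theta-\theta')\le2\Delta(\theta)+B|\theta-\theta'|^2$. Since $\Delta\ge0$ on all of $\mathbb R^d$,
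$$\Delta(\theta')\le2\Delta(\theta)+B|\theta-\theta'|^2.\tag{5}$$
In particular $\Delta\le B$ everywhere. Define
$$O_\ell(u)=\{\theta\in[0,1]^d:\Delta(\theta)\le u\epsilon_\ell\},\qquad N_\ell(u)=|O_\ell(u)\cap G_\ell|.$$

**Lemma 9.** For all $\ell,u,r\ge1$,
$$\mathbb EN_\ell(u)\le Cu^d,\qquad\mathbb E\big[N_\ell(u)\,\mathbf 1\{\operatorname{diam}O_\ell(u)>r2^{-\ell}\}\big]\le Cu^{d+1}r^{-1/4}.$$

*Proof.* Write $h=2^{-\ell}$ and $O=O_\ell(u)$. Fix $\theta\in G_\ell$ and $z=\chi(\theta)$. Regress $F$ on $\xi=F(z)$ and $\zeta=\nabla F(z)$:
$$F=\xi\,\kappa_0(\cdot,z)+\sum_i\zeta_i\psi_i+F_0.$$
Here $F_0$ is independent of $(\xi,\zeta)$. By (F1) and (F2), the $\psi_i$ are bounded in $C^2$ and $\mathbb Ee^{\|F_0\|_{C^2}}\le C$, uniformly in $z$.

Let $W=\|F_0\|_{C^2}+|\xi|+|\zeta|$. Where $n-1<W\le n$, the density of $(\xi,\zeta)$ is at most $Ce^{-n}e^{\|F_0\|_{C^2}}$. Summing over $n$ gives the following principle.

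> Suppose that, for every $F_0$ and every integer $n\ge1$, the pairs $(\xi,\zeta)$ for which $W\le n$ and an event holds have Lebesgue measure at most $n^{d+1}y$. Then the event has probability at most $Cy$.

So fix $F_0$ and assume $W\le n$, which implies $\|F\|_{C^2}\le Cn$.

*First bound.* Let $\theta'\in O$, $z'=\chi(\theta')$ and $\omega=\min\{\theta_i',1-\theta_i'\}>0$. Then $z_i'$ is at least $\omega^2$ from both $0$ and $1$. Comparing $F(z')$ with $F(z'\pm te_i)$ for $t=\min\{h,\omega^2\}$ gives
$$|\partial_iF(z')|\le uh^2/t+Cnt\le Cun(h+h^2/\omega^2).\tag{6}$$
Let $\omega_i=\min\{\theta_i,1-\theta_i\}$ and $\phi(\omega)=h+h^2/(h+\omega)^2$. If $\theta\in O$, then
$$|\zeta_i|\le Cun\,\phi(\omega_i)\quad\text{for all }i.\tag{7}$$
For $\omega_i=0$ this holds because $|\zeta_i|\le n$. Since also $|\xi|\le n$, we get $\mathbb P(\theta\in O)\le Cu^d\prod_i\phi(\omega_i)$. The sum of $\phi$ over a one dimensional grid is at most $C$, which proves the first bound.

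*Second bound.* We may assume $r\ge16$ and $rh<1$. If $\theta\in O$ and $\operatorname{diam}O>rh$, then some $\theta'\in O$ has $|\theta'-\theta|>rh/2$. Put $z'=\chi(\theta')$.

*Case 1: $|z'-z|>\sqrt r\,h$.* Fix $\zeta$, and suppose this case occurs for two values $\xi_1<\xi_2$. Take the point $z'$ belonging to $\xi_2$. The difference $F(z')-F(z)$ is at most $uh^2$ at $\xi_1$ and at least $-uh^2$ at $\xi_2$. Hence
$$(\xi_2-\xi_1)(1-\kappa_0(z,z'))\le2uh^2.$$
By (F2), $\xi$ is confined to an interval of length $Cu/r$. Together with (7), the sum over $\theta$ of the probability of this case is at most $Cu^{d+1}/r$.

*Case 2: $|z'-z|\le\sqrt r\,h$.* Choose $i$ with $|\theta_i'-\theta_i|>rh/2$. We have
$$|z_i'-z_i|=\sin\frac{\pi(\theta_i'+\theta_i)}2\,\sin\frac{\pi|\theta_i'-\theta_i|}2.$$
The second factor exceeds $rh/2$, so the first is at most $2/\sqrt r$. Therefore $\theta_i$ and $\theta_i'$ are within $2/\sqrt r\le1/2$ of the same endpoint of $[0,1]$, and one of them is at least $rh/2$ from it.

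Apply (6) at that point and then move to $z$. As $h<1/r$,
$$|\zeta_i|\le Cun(h+r^{-2})+Cn\sqrt r\,h\le Cun/\sqrt r.$$
In the sum over $\theta$, the factor for coordinate $i$ thus improves to
$$\sum_{\omega\in h\mathbb Z,\ 0\le\omega\le2/\sqrt r}\min\{\phi(\omega),r^{-1/2}\}\le\frac3{\sqrt r}+\sum_{l\ge1}\min\{l^{-2},r^{-1/2}\}\le Cr^{-1/4}.$$
Summing over $i$, this case contributes at most $Cu^dr^{-1/4}$. ∎

A set of diameter at most $r2^{-\ell}$ contains at most $(r+1)^d$ points of $G_\ell$. Also, $B\le u$ implies $N_\ell(u)\ge1$ by (5). Lemma 9 therefore gives, for $K\ge1$,
$$\mathbb P(N_\ell(u)>K)\le Cu^{d+1}K^{-1-1/(4d)},\tag{8}$$
$$\mathbb P\big(\operatorname{diam}O_\ell(u)>r2^{-\ell}\big)\le Cu^{d+1}r^{-1/4}+\mathbb P(B>u).\tag{9}$$

**Lemma 10 (Search).** In epoch $L$, the gaps of the points submitted at level $\ell$, counted with multiplicity, have expected sum at most $Cm^{d+1}\epsilon_\ell$, where $m=L-\ell+1$. Moreover $\mathbb E\Delta(\hat\theta)^p\le C\epsilon_L^p$ for $p=1+1/(16d)$.

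*Proof.* Let $V$ be the least integer $V\ge B$ such that, at every level, all $K_m$ errors have magnitude at most $\max\{m,V\}\epsilon_\ell$. For integers $y\ge1$,
$$\mathbb P(V>y)\le\mathbb P(B>y)+\sum_m2K_me^{-(m^2+y^2)/4}\le Ce^{-cy^2}.$$
So every moment of $\Xi=V4^{V+1}$ is bounded uniformly in $L$. Call a level *safe* if $m\ge V$. The safe levels are $\ell\le L+1-V$.

Consider a safe level at which comparisons are made, and suppose $A_\ell$ contains a point within $2^{-\ell-1}$ of $\theta_*$. This point has gap at most $m\epsilon_\ell$, so it is kept. Then $A_{\ell+1}$ contains a point within $2^{-\ell-2}$ of $\theta_*$. By induction, the supposition holds at every safe level that is reached.

At such a level every kept point has gap at most $6m\epsilon_\ell$. All later candidates lie within $2\cdot2^{-\ell}$ of a kept point, so by (5) their gaps are at most $16m\epsilon_\ell$. Apply this to the last safe level before $\ell$, or use $\Delta\le B\le V$ if there is none. For $\theta\in A_\ell$ and $\ell\le L+1$ we obtain
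$$\Delta(\theta)\le128m\epsilon_\ell\ \text{ if $\ell$ is safe},\qquad\Delta(\theta)\le\Xi\epsilon_L\ \text{ otherwise}.$$
In particular $|A_\ell|\le N_\ell(128m)$ at safe levels. The expected sum of the submitted gaps is at most
$$256m\epsilon_\ell\,\mathbb EN_\ell(128m)+2K_m\epsilon_L\,\mathbb E[\Xi\mathbf 1\{V>m\}]\le Cm^{d+1}\epsilon_\ell.$$
The search stops at a safe level only if $N_\ell(128m)>K_m$. By (8),
$$\mathbb E\Delta(\hat\theta)^p\le\epsilon_L^p\Big(\mathbb E\Xi^p+C\sum_{m\ge1}m^{p+d+1}4^{pm}b^{-m(1+1/(4d))}\Big).$$
The series converges because $(1-\frac1{8d})(1+\frac1{4d})\ge1+\frac3{32d}>p$. ∎

**Lemma 11 (Refinement).** Each point submitted in step 2 has expected gap at most $Cw_L\epsilon_L$. There is $a=a(d)>0$ such that $\mathbb E\Delta(\tilde\theta)\le C\epsilon_Lw_L^{-a}$.

*Proof.* Drop the subscript $L$. The first claim follows from (5) and Lemma 10.

Since $w\le\epsilon^{-\alpha/4}$, we have $h^{2+\alpha}\le\epsilon$. Let $e$ be the interpolant minus $g-g(\hat\theta)$. Interpolation reproduces quadratic polynomials. Taylor's theorem and rescaling therefore give, on $\hat\theta+[-h,h]^d$,
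$$\|e\|_\infty+h\operatorname{Lip}(e)\le\Lambda\epsilon.$$
Here $\Lambda=C(B+Z)$, and $Z\epsilon$ is the largest magnitude of the $3^d$ errors. All moments of $\Lambda$ are bounded.

By the choice of $\tilde\theta$, we always have $\Delta(\tilde\theta)\le\Delta(\hat\theta)+2\Lambda\epsilon$. So $\mathbb E\Delta(\tilde\theta)^p\le C\epsilon^p$.

Put $u=w^{1/(16(d+2))}$ and $r=w^{1/4}$. Let $\mathcal E$ be the event that
$$\Delta(\hat\theta)+2\Lambda\epsilon\le u\epsilon\qquad\text{and}\qquad\operatorname{diam}O_L(u)\le r\sqrt\epsilon.$$
Markov's inequality and (9) give $\mathbb P(\mathcal E^c)\le C/u$. On $\mathcal E$, the points $\hat\theta,\tilde\theta,\theta_*$ all lie in $O_L(u)$. As $r\sqrt\epsilon\le h$, the point $\theta_*$ is feasible in the maximisation that defines $\tilde\theta$. Hence, on $\mathcal E$,
$$\Delta(\tilde\theta)\le e(\tilde\theta)-e(\theta_*)\le\frac{\Lambda\epsilon}h\,r\sqrt\epsilon=\Lambda\epsilon w^{-1/4}.$$
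By Hölder's inequality, $\mathcal E^c$ contributes at most $C\epsilon u^{-(1-1/p)}$ to the expectation. Take $a=(1-1/p)/(16(d+2))$. ∎

**Proof of Theorem 6.** We bound the expected regret of one group and multiply by $M$. Since $\Delta\le B$, this regret is at most $CT$. That suffices when $T<\eta^2$, so assume $T\ge\eta^2$.

The schedule is deterministic. Let $L_T$ be the epoch containing time $T$. Epoch $L$ lasts at least $\eta^2/\epsilon_L^2$ queries, so
$$\eta^2/\epsilon_{L_T}\le4\eta\sqrt T.\tag{10}$$

*The $s$-local version.* By Lemma 2(1) and $b<4$, epoch $L$ has length at most
$$C\big(Mb^L+T_0/\epsilon_L+\eta^2/\epsilon_L^2\big).$$
Its old and new resting points have expected gap at most $C\epsilon_Lw_L^{-a}$. This follows from Lemma 11 and $w_L\le2w_{L-1}$. For the initial point it follows from $w_1\le2$.

In a round at accuracy $\epsilon$, the submitted points are occupied for at most $C\eta^2/\epsilon^2$ queries. By Lemmas 10 and 11, their expected cost over the epoch is at most
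$$C\sum_{\ell\le L}(L-\ell+1)^{d+1}\frac{\eta^2}{\epsilon_\ell}+Cw_L\frac{\eta^2}{\epsilon_L}\le Cw_L\frac{\eta^2}{\epsilon_L}.$$
The expected regret of epoch $L$ is therefore at most
$$C\big(M(b/4)^L+T_0w_L^{-a}+w_L\eta^2/\epsilon_L\big).\tag{11}$$
The first term sums to $CM$. For the other two, let $\epsilon_*=\eta^2/T_0$.

- If $\epsilon_L\ge\epsilon_*$, then $w_L^{-a}\le\epsilon_L^{a\alpha/4}+(\epsilon_*/\epsilon_L)^{a/2}$ and $w_L\eta^2/\epsilon_L\le T_0(\epsilon_*/\epsilon_L)^{1/2}$. These are geometric series, and the total is at most $CT_0$.
- If $\epsilon_L<\epsilon_*$, then $w_L=1$ and $T_0\le\eta^2/\epsilon_L$. By (10), the total up to $L_T$ is at most $C\eta\sqrt T$.

This gives $C(M+T_0+\eta\sqrt T)$ per group, as claimed.

*The cyclic version.* Now $T_0=\eta M$ and $w_L=1$. A round at accuracy $\epsilon$ has length of order $T_0/\epsilon+\eta^2/\epsilon^2$. Charge the submitted points for the whole round. The same calculation bounds the expected regret of epoch $L$ by
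$$C\big(T_0L^{d+2}+\eta^2/\epsilon_L\big).$$
Epoch $L$ lasts at least $4^LT_0$ queries, so $L_T\le C\log(2+T/T_0)$. Summing over $L\le L_T$ and using (10) completes the proof. ∎

### B.4 Proof of Corollary 7

(1) By Theorems 5 and 6, the optimal regret in either class is of order $\Psi_s(T)$. The unrestricted optimum is of order $\Psi_M(T)\asymp M\min\{T,M+\eta\sqrt T\}$. Hence the ratio is of order
$$1+\frac{\min\{T,T_0\}}{M+\eta\sqrt T}.$$
This is largest at $T\asymp T_0$, where it is of order $1+\min\{T_0/M,\sqrt{T_0}/\eta\}$. The two terms of the minimum agree at $\eta=M^{1/3}s^{1/6}$, with common value $(M/s)^{1/3}$. At $\eta^2=M$ the minimum is $(M/s)^{1/4}$.

(2) Cyclic algorithms are $1$-local, so the lower bounds follow from (1). For the upper bounds, let $T_0=\eta M$ and $X=\min\{T,T_0\log^{d+3}(2+T/T_0)\}$. By Theorem 6 the ratio is at most $C+CX/(M+\eta\sqrt T)$. Now
$$X\le CT_0^{2/3}T^{1/3}=CM^{1/3}\cdot M^{1/3}(\eta\sqrt T)^{2/3}\le CM^{1/3}(M+\eta\sqrt T).$$
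When $\eta^2=M$, we also have $X\le C\sqrt{T_0T}=CM^{1/4}\eta\sqrt T$.

(3) Here $T_0=M^{3/2}/\sqrt s\ge M$. For $T\le\beta T_0$, inequality (3) and Lemma 8 give
$$\mathbb E\max_{t\le T}f(x_t)\le\sqrt3\,\beta^{1/4}M+\sqrt{3M\log M}.$$
This is below $(1-\epsilon)\mu_*M$ for small $\beta$ and large $M$. Conversely, $S_T\le R_T/T$. For $T\ge AT_0$ with $A\ge1$, both bounds in Theorem 6 give $\mathbb ES_T\le CM/\sqrt A$. It remains to choose $A$ large in terms of $\epsilon$. ∎
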